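\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\Scal}{Scal}

\newcommand{\R}{\mathbb{R}}
\newcommand{\II}{\mathrm{II}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}

\title{Lower Curvature Bounds and Uniqueness of Equilibrium:\\ A Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Consider a smooth exchange economy in Balasko's framework, with $L\ge2$
commodities, $M\ge2$ consumers, fixed resources $r$, no sign restriction on
endowments or consumption, and prices normalized as $(p,1)$. Loi and Matta proved
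that equilibrium is unique for all endowments if and only if the equilibrium
manifold $E(r)$, with the induced Euclidean metric, is flat. We determine how far
flatness can be relaxed along the scale of intermediate curvatures $\cC_m$, which
runs from Ricci to scalar curvature. For $m\le(L-1)(M-1)+1$, the bound
$\cC_m>-(1+|p|^2)^{-2}$ on $E(r)$ already implies uniqueness, while the
corresponding weak inequality allows a continuum of equilibria. For every larger
$m$, a continuum of equilibria is compatible with $\cC_m>0$ everywhere, with the
slowest possible order of decay. In particular, nonnegative scalar curvature
implies uniqueness if and only if there are at most three consumers, whatever the
number of commodities.
\end{abstract}

\section{Introduction}

The equilibria of an exchange economy, taken over all distributions of a fixed
vector of resources $r$, form a smooth manifold $E(r)$. In the theory initiated by
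Debreu \cite{Debreu1970} and developed by Balasko \cite{Balasko1988}, multiple
equilibria appear where this manifold folds over the space of endowments. One may
then ask how much intrinsic curvature such a fold requires, and which curvature
invariants are able to detect it.

Most sufficient conditions for uniqueness restrict preferences or endowments; see
the survey \cite{TodaWalsh2024}. A different line of work restricts the metric
that $E(r)$ inherits from its Euclidean ambient space. Loi and Matta
\cite{LoiMatta2018} showed that zero curvature implies uniqueness when there are
two commodities. Loi, Matta and Uccheddu \cite{LMU2023} treated two consumers, and
proved that in this case the sectional curvature is always nonpositive. Related
characterizations use minimality \cite{LoiMatta2021} or geodesic coordinate curves
\cite{LMU2023b}.

The closest result to ours is that of Loi and Matta \cite{LoiMatta2026}: for any
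number $L$ of commodities and any number $M$ of consumers, $E(r)$ is flat exactly
when every economy has a unique equilibrium. They also show that minimality implies
uniqueness when $L=2$. The flatness proof applies the Gauss equation to the affine
subspaces contained in $E(r)$, and we take this idea from them. That proof would
work equally well under nonnegative Ricci curvature. It gives no lower bound on the
amount of curvature. Nor does it apply to scalar curvature, which also involves
planes whose curvature may be positive.

The purpose of this paper is to settle both points. We use the $m$-intermediate
curvatures $\cC_m$ of Brendle, Hirsch and Johne \cite{BHJ2024}, where
$1\le m\le\dim E(r)-1$. The first is the Ricci curvature and the last is half the
scalar curvature. We keep the setting of \cite{LoiMatta2026,Balasko1988}. Thus the
price vector is $(p,1)$, the last consumer's endowment is eliminated, and
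endowments $\omega$ and consumption bundles are not restricted in sign. The answer
changes at
\[
m_*=(L-1)(M-1)+1.
\]
For $m\le m_*$, multiplicity at a single economy forces
\[
\cC_m\le-\frac1{(1+|p|^2)^2}
\]
on some tangent $m$-plane of $E(r)$ (Theorem~\ref{thm:gap}). This bound does not
depend on preferences, resources or dimensions, and it is sharp for all $L$ and $M$
(Theorem~\ref{thm:sharp}). For $m>m_*$, not even strict positivity is sufficient.
We construct identical consumers for whom some economy has a continuum of
equilibria, although $\cC_m\ge c/(1+|\omega|^2)>0$ on the whole of $E(r)$
(Theorem~\ref{thm:positive}). The order of this lower bound is optimal
(Proposition~\ref{prop:decay}).

Technically, the delicate case is $m=m_*$. Below it, the estimate holds at every
critical equilibrium. At $m_*$ this is false, and the proof combines the existence
of equilibrium with Sacksteder's convexity theorem \cite{Sacksteder1960}.
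Economically, the number of consumers decides what scalar curvature reveals. Its
nonnegativity implies uniqueness with two or three consumers, and does not with
four or more. Large equilibrium sets are well known to occur \cite{MasColell1977};
the point of our examples is the control of curvature on the entire manifold.

Section~\ref{sec:setup} fixes the setting and computes the second fundamental form.
Section~\ref{sec:lemma} estimates the curvature at a critical equilibrium.
Section~\ref{sec:gap} proves the bound for $m\le m_*$, and Section~\ref{sec:sharp}
proves its sharpness. Section~\ref{sec:positive} constructs the positively curved
examples and draws the consequences for scalar and mean curvature.

\section{The local geometry of the equilibrium manifold}\label{sec:setup}

Let $L\ge2$ and $M\ge2$, and put
\[
q=L-1,\qquad n=M-1,\qquad d=Ln,\qquad m_*=qn+1.
\]
We call a utility function $u:\R^L\to\R$ \emph{admissible} if it satisfies the
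assumptions of \cite[Chapter 2]{Balasko1988}: it is smooth and onto, its partial
derivatives are positive, its Hessian is negative definite on $\Ker Du$, and its
upper contour sets are bounded below. All consumers have admissible utilities. For
$p\in\R^q_{++}$ and $\xi\in\R^q$ we write
\[
P=(p,1),\qquad \rho=|P|=\sqrt{1+|p|^2},\qquad \hat\xi=(\xi,0).
\]
Vectors are columns, and $\one$ denotes a vector of ones.

An \emph{economy} is an $n\times L$ matrix $\omega\in\R^d$ whose rows are the
endowments of the first $n$ consumers. The last consumer owns the remainder of $r$.
Let $B(r)\subset\R^q_{++}\times\R^n$ be the set of pairs $(p,w)$ at which aggregate
demand equals $r$, the incomes being $w_1,\dots,w_n$ and $P\cdot r-\sum_iw_i$. Then
\[
E(r)=\{(p,\omega):(p,\omega P)\in B(r)\}\subset\R^q\times\R^d,
\]
and we give $E(r)$ the induced Euclidean metric. Let $\pi(p,\omega)=\omega$. An
equilibrium is \emph{critical} if it is a critical point of $\pi:E(r)\to\R^d$. We
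use the following facts from \cite[Chapters 3--5 and Theorem 7.3.9]{Balasko1988}.

\begin{enumerate}[label=(B\arabic*)]
\item $B(r)$ and $E(r)$ are smooth submanifolds, diffeomorphic to $\R^n$ and $\R^d$.
\item The map $\pi$ is proper, and a Pareto optimal endowment is a regular value
with one preimage. Hence $\pi$ has degree $\pm1$ and is onto.
\item Every economy has a unique equilibrium price if and only if $p$ is constant
on $E(r)$.
\end{enumerate}
Since $\pi$ is proper and $1$-Lipschitz, $E(r)$ is complete.

Let $V\subset T_xE(r)$ have dimension $m$, with $1\le m\le d-1$. Choose an
orthonormal basis $X_1,\dots,X_d$ of $T_xE(r)$ whose first $m$ vectors span $V$.
Following \cite{BHJ2024}, set
\[
\cC_m(V)=\sum_{i=1}^m\sum_{j=i+1}^dK(X_i,X_j),
\]
where $K$ is the sectional curvature. This number depends only on $V$. Moreover,
$\cC_1$ is the Ricci curvature and $2\,\cC_{d-1}=\Scal$. A lower bound on $\cC_m$
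is always meant to hold for every $V$.

Fix $b=(p,w)\in B(r)$. The equilibria lying over $b$ are the points
\[
x_A=\bigl(p,(A\mid w-Ap)\bigr),\qquad A\in\R^{n\times q}.
\]
They form an affine space of dimension $qn$, with direction
\[
\cR=\{(0,\eta):\eta\in\R^{n\times L},\ \eta P=0\}.
\]
A vector $X=(\xi,\eta)$ is tangent to $E(r)$ at $x_A$ if and only if
\[
\bar X:=(\xi,\eta P+A\xi)\in T_bB(r).
\]
To a vector $\nu=(\zeta,y)$ normal to $B(r)$ at $b$ we associate
\[
\tilde\nu=(\zeta+A^Ty,\ yP^T).
\]
Then $\langle X,\tilde\nu\rangle=\langle\bar X,\nu\rangle$, so $\tilde\nu$ is normal
to $E(r)$. The map $\nu\mapsto\tilde\nu$ is injective and both normal spaces have
dimension $q$. Thus every normal vector at $x_A$ has this form.

Let $\II$ and $\II^B$ be the second fundamental forms of $E(r)$ and $B(r)$. Along a
curve in $E(r)$, the identity $w=\omega P$ gives $w''=\omega''P+2\omega'P'+Ap''$.
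Pairing $(p'',w'')$ with $\nu$ and polarizing, we obtain, for tangent vectors
$X_i=(\xi_i,\eta_i)$,
\begin{equation}\label{eq:II}
\langle\II(X_1,X_2),\tilde\nu\rangle
=\langle\II^B(\bar X_1,\bar X_2),\nu\rangle
-y\cdot(\eta_1\hat\xi_2+\eta_2\hat\xi_1).
\end{equation}
For orthonormal $X,Y$, the Gauss equation reads
\begin{equation}\label{eq:gauss}
K(X,Y)=\langle\II(X,X),\II(Y,Y)\rangle-|\II(X,Y)|^2.
\end{equation}
As observed in \cite{LoiMatta2026}, $\II(X,X)=0$ for $X\in\cR$. Therefore
\begin{equation}\label{eq:ruling}
K(X,Y)=-|\II(X,Y)|^2\le0\qquad\text{if }X\in\cR.
\end{equation}

\section{The critical equilibrium lemma}\label{sec:lemma}

An equilibrium is critical exactly when it has a unit tangent vector of the form
$(\xi,0)$. At such a point, \eqref{eq:ruling} yields an amount of negative curvature
that is independent of preferences.

\begin{lemma}\label{lem:critical}
Let $Y=(\xi,0)$ be a unit tangent vector at $x\in E(r)$, and put
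\[
\gamma=\frac1{\rho^2}\Bigl(1-\frac{(\xi\cdot p)^2}{\rho^2}\Bigr)\ge\frac1{\rho^4}.
\]
\begin{enumerate}[label=(\alph*)]
\item For $1\le m\le qn$ there is an $m$-plane $V\subset T_xE(r)$ with
$\cC_m(V)\le-\gamma$.
\item Let $n\ge2$ and $V=\cR\oplus\R Y$. If $Y_1,\dots,Y_{n-1}$ is an orthonormal
basis of $V^\perp\subset T_xE(r)$, then
\[
\cC_{m_*}(V)\le-\gamma+\sum_{j=1}^{n-1}K(Y,Y_j).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The inequality $\gamma\ge\rho^{-4}$ follows from $(\xi\cdot p)^2\le\rho^2-1$.
Since $d\pi_x$ is not injective, it is not onto. So there is a nonzero normal vector
with zero price component. After scaling, it is $\tilde\nu=(0,yP^T)$ with $|y|=1$,
and it has length $\rho$.

Let $\chi\in\R^L$ be the unit vector along the orthogonal projection of $\hat\xi$
onto $P^\perp$. Then $(\chi\cdot\hat\xi)^2=\rho^2\gamma$. The vector
$X=(0,y\chi^T)$ is a unit vector of $\cR$, and $\bar X=0$. By \eqref{eq:II},
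\[
\langle\II(X,Y),\tilde\nu\rangle=-\chi\cdot\hat\xi.
\]
Hence $K(X,Y)\le-\gamma$ by \eqref{eq:ruling}.

Now take an orthonormal basis of $T_xE(r)$ which begins with $X$, continues with
the rest of a basis of $\cR$, and has $Y$ as its next vector. Let $V$ be the span of
the first $m$ vectors. In the sum defining $\cC_m(V)$, all terms involving a vector
of $\cR$ are nonpositive, and one of them is $K(X,Y)$. This proves both statements.
\end{proof}

\section{Lower curvature bounds and constant prices}\label{sec:gap}

We shall use Sacksteder's theorem \cite{Sacksteder1960} in the following form.
Suppose that a connected orientable $n$-manifold, $n\ge2$, is smoothly immersed in
$\R^{n+1}$. If the induced metric is complete, has nonnegative sectional curvature
and is not flat, then the image is the boundary of a possibly unbounded convex body.

\begin{theorem}\label{thm:gap}
Let $1\le m\le\min\{m_*,d-1\}$. If some economy has more than one equilibrium price,
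then there are a critical equilibrium $x=(p,\omega)$ and an $m$-plane
$V\subset T_xE(r)$ such that
\[
\cC_m(V)\le-\frac1{(1+|p|^2)^2}.
\]
\end{theorem}

\begin{proof}
Write $B=B(r)$, and let $k$ be the maximal rank of the price map $p:B\to\R^q$. This
map is not constant and $B$ is connected, so $k\ge1$. Let $\cO\subset B$ be the open
set on which the rank is $k$. For $b\in\cO$ put
\[
\Sigma=dp(T_bB)\subset\R^q,\qquad T_0=\{\tau\in\R^n:(0,\tau)\in T_bB\}.
\]
Both $\Sigma$ and $T_0^\perp$ have dimension $k$. Choose a matrix $A_0$ such that
$(\xi,A_0\xi)\in T_bB$ for all $\xi\in\Sigma$. The vectors $(\xi,0)$, $\xi\in\Sigma$,
are then tangent to $E(r)$ at $x_{A_0}$. If $m\le qn$, the theorem follows from
Lemma~\ref{lem:critical}(a).

From now on $m=m_*\le d-1$, so that $n\ge2$. The normal space of $B$ at $b$ is
spanned by
\[
(\zeta,0),\quad\zeta\in\Sigma^\perp,\qquad\text{and}\qquad
\nu_y=(-A_0^Ty,y),\quad y\in T_0^\perp.
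\]
Let $\tau_1,\dots,\tau_{n-k}$ be an orthonormal basis of $T_0$, and set
\[
S_a=(0,\tau_aP^T/\rho),\qquad\text{so that}\qquad\bar S_a=(0,\rho\tau_a).
\]
At every point over $b$, the $S_a$ are orthonormal tangent vectors orthogonal to
$\cR$. By the constant rank theorem, $\bar S_a$ is the velocity of a curve in $B$
along which $p$ is constant. Hence \eqref{eq:II} gives
\begin{equation}\label{eq:level}
\langle\II(S_a,S_a),(\zeta,0)\rangle=0\qquad(\zeta\in\Sigma^\perp).
\end{equation}

\medskip\noindent\emph{Case 1: $k\ge2$.}
We can choose orthonormal bases $\xi_1,\dots,\xi_k$ of $\Sigma$ and $y_1,\dots,y_k$
of $T_0^\perp$ such that
\begin{equation}\label{eq:choice}
\xi_1\cdot p=0,\qquad\sum_a\langle\II^B(\bar S_a,\bar S_a),\nu_{y_1}\rangle=0,
\end{equation}
because each requirement is one linear condition. Consider the equilibrium $x_A$ with
\[
A=A_0+t\sum_{j=2}^ky_j\xi_j^T,\qquad t\to\infty.
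\]
Its normal space is the orthogonal sum of $\Sigma^\perp\times\{0\}$ and the lines
spanned by
\[
\tilde\nu_{y_1}=(0,y_1P^T),\qquad\tilde\nu_{y_j}=(t\xi_j,y_jP^T)\quad(2\le j\le k).
\]
The vectors
\[
Y=(\xi_1,0),\qquad Z_j=(\xi_j,-t\rho^{-2}y_jP^T)\quad(2\le j\le k)
\]
are tangent, since $\bar Y=(\xi_1,A_0\xi_1)$ and $\bar Z_j=(\xi_j,A_0\xi_j)$. The
$Z_j$ and the $S_a$ form an orthogonal basis of the complement of $V=\cR\oplus\R Y$.

By \eqref{eq:II}, the inner products of $\II(Y,Y)$ and $\II(S_a,S_a)$ with the
vectors $(\zeta,0)$ and $\tilde\nu_{y_j}$ do not depend on $t$. So $\II(Y,Y)=O(1)$.
By \eqref{eq:level} and \eqref{eq:choice}, the vector $\sum_a\II(S_a,S_a)$ has
components only along $\tilde\nu_{y_2},\dots,\tilde\nu_{y_k}$. These have length at
least $t$, so $\sum_a\II(S_a,S_a)=O(1/t)$. Finally, \eqref{eq:II} gives
$\II(Z_j,Z_j)=O(t)$, whereas $|Z_j|^2=1+t^2/\rho^2$.

Since $\xi_1\cdot p=0$, Lemma~\ref{lem:critical}(b) applies with $\gamma=\rho^{-2}$.
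Together with \eqref{eq:gauss}, it gives
\[
\cC_{m_*}(V)\le-\rho^{-2}+\Bigl\langle\II(Y,Y),\ \sum_a\II(S_a,S_a)
+\sum_{j=2}^k\frac{\II(Z_j,Z_j)}{|Z_j|^2}\Bigr\rangle=-\rho^{-2}+O(1/t).
\]
As $\rho>1$, this is less than $-\rho^{-4}$ for large $t$.

\medskip\noindent\emph{Case 2: $k=1$.}
Suppose, for a contradiction, that $\cC_{m_*}>-\rho^{-4}$ at every critical
equilibrium. Take any $b\in\cO$, any $Z=(\xi,v)\in T_bB$ with $|\xi|=1$, and any
matrix $A$ with $A\xi=v$. This matrix can serve as $A_0$. Let $y$ be a unit vector
spanning $T_0^\perp$, and put
\[
h_A=\langle\II^B(\cdot,\cdot),(-A^Ty,y)\rangle.
\]
At $x_A$, the vector $Y=(\xi,0)$ is tangent and $\bar Y=Z$. The normal space is the
orthogonal sum of $\Sigma^\perp\times\{0\}$ and $\R(0,yP^T)$. Since $y\cdot\tau_a=0$,
equations \eqref{eq:II}, \eqref{eq:gauss} and \eqref{eq:level} give
\[
\rho^2K(Y,S_a)\le h_A(Z,Z)\,h_A(\bar S_a,\bar S_a)-h_A(Z,\bar S_a)^2.
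\]
By our supposition and Lemma~\ref{lem:critical}(b), $K(Y,S_a)>0$ for some $a$. Thus,
for all choices of $b$, $Z$ and $A$ as above,
\begin{equation}\label{eq:star}
h_A(Z,Z)\ne0\qquad\text{and}\qquad h_A\text{ has rank at least }2.
\end{equation}

First, we show that prices move along straight lines. If $\zeta\perp\xi$ and
$t\in\R$, then $A+ty\zeta^T$ also maps $\xi$ to $v$, and
\[
h_{A+ty\zeta^T}(Z,Z)=h_A(Z,Z)-t\,\langle\II^B(Z,Z),(\zeta,0)\rangle.
\]
This never vanishes, so the coefficient of $t$ is zero. Consequently, along any
curve in $\cO$ with $|p'|=1$, the vector $p''$ is parallel to $p'$, and hence zero.
By the constant rank theorem, $p$ maps a neighbourhood of each point of $\cO$ onto a
segment. The line containing this segment is locally constant. Therefore each
connected component $\cO_j$ of $\cO$ is a hypersurface of an affine space
$\ell_j\times\R^n$, where $\ell_j\subset\R^q$ is a line.

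Let $h$ be the scalar second fundamental form of this hypersurface at $b$. The
vector $(-A^Ty,y)$ has nonzero projection onto $\R\xi\times\R^n$, so every $h_A$ is a
nonzero multiple of $h$. By \eqref{eq:star}, all null vectors of $h$ lie in the
hyperplane $\Ker dp$. The null vectors of an indefinite form span the whole space.
Hence $h$ is semidefinite, of rank at least two.

Second, we assemble these pieces into one hypersurface. Put $\Delta(p)=1+\sum_ap_a$.
The injective projective map $p\mapsto p/\Delta(p)$ takes each
$\ell_j\cap\R^q_{++}$ to a segment. There are countably many such segments, so some
$c\in\R^q$ is orthogonal to none of them. Define
\[
\Psi=(\Psi_0,\Psi_1):B\to\R\times\R^n,\qquad
\Psi(p,w)=\Bigl(\frac{c\cdot p}{\Delta(p)},\frac{w}{\Delta(p)}\Bigr).
\]
By the choice of $c$, this formula defines a nonsingular projective transformation
on each $(\ell_j\cap\R^q_{++})\times\R^n$, and $d\Psi_0\ne0$ on $\cO$. A projective
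transformation multiplies the second fundamental form of a hypersurface by a nonzero
factor. Indeed, that form is the Hessian, along the hypersurface, of an affine
function vanishing on the tangent hyperplane, and such functions correspond to each
other up to a nonvanishing factor. Thus $\Psi$ is an immersion on $\cO$, with
semidefinite second fundamental form of rank at least two.

Outside $\cO$ we have $dp=0$, and $d\Psi(0,v)=(0,v/\Delta(p))$ is again injective.
On the interior of $B\setminus\cO$, the map $\Psi$ locally takes values in a
hyperplane. The union of $\cO$ and this interior is dense in $B$. By continuity, the
metric induced by $\Psi$ has nonnegative sectional curvature everywhere. It is not
flat on $\cO$.

Third, we use the existence of equilibrium. The equality $\Psi_1(p,w)=v$ says that
$w=(v\one^T)P$. So $\Psi_1^{-1}(v)$ corresponds to the set of equilibria of the
economy $v\one^T$, in which consumer $i\le n$ owns $v_i$ units of each commodity. By
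(B2), $\Psi_1$ is proper and onto. In particular, the metric induced by $\Psi$ is
complete. By Sacksteder's theorem, $\Psi(B)$ has a supporting hyperplane at each of
its points. But $\Psi_0$ is bounded and $\Psi_1$ is onto, so a linear function can be
bounded above on $\Psi(B)$ only if it depends on the first coordinate alone. Hence
every point of $B$ is an extremum of $\Psi_0$. This contradicts $d\Psi_0\ne0$ on
$\cO$.
\end{proof}

\begin{corollary}\label{cor:equiv}
For $1\le m\le\min\{m_*,d-1\}$, the following are equivalent:
\begin{enumerate}
\item $\cC_m>-(1+|p|^2)^{-2}$ at every point of $E(r)$;
\item every economy has a unique equilibrium price;
\item $E(r)$ is flat.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem~\ref{thm:gap} shows that (1) implies (2). Under (2), we have
$E(r)=\{p\}\times\R^d$ by (B3), which gives (3). Clearly (3) implies (1).
\end{proof}

\begin{remark}
For $m\le qn$ the criterion can be localized. Let $\mathcal D$ be a connected set of
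economies containing a Pareto optimum, and suppose that $\cC_m>-\rho^{-4}$ on
$\pi^{-1}(\mathcal D)$. By Lemma~\ref{lem:critical}(a), every economy in $\mathcal D$
is regular. By (B2), the number of equilibria is then locally constant on
$\mathcal D$, and so equals one.
\end{remark}

\section{Sharpness of the bound}\label{sec:sharp}

Our examples are first built with two commodities and $r=0$. The next lemma is a
version of the classical recovery of utility from expenditure; compare
\cite{HurwiczUzawa1971}. We prove it because admissibility is needed on all of $\R^2$.

\begin{lemma}\label{lem:expenditure}
Let $e:(0,1)\times\R\to\R$ be a smooth function of $(s,u)$ with $e_{ss}<0$ and
$\inf e_u>0$. Assume that, for each $u$, the function $e(\cdot,u)$ is bounded and
$e_s(\cdot,u)$ maps $(0,1)$ onto $\R$. Then there is an admissible utility $U$ on
$\R^2$ whose demand $(x,z)$ at prices $(s,1-s)$ and income $e(s,u)$ satisfies
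$x-z=e_s(s,u)$.
\end{lemma}

\begin{proof}
Put $\Phi(x,z,u)=\max_s\,[e(s,u)-sx-(1-s)z]$. The maximum is attained at the unique
$s$ with $e_s(s,u)=x-z$, which depends smoothly on $(x,z,u)$. Thus $\Phi$ is smooth,
with gradient $(-s,-(1-s),e_u)$. Since $\inf e_u>0$, the equation $\Phi=0$ has a
unique solution $u=U(x,z)$. It is smooth, and $DU=(s,1-s)/e_u$.

The set $\{U\ge u\}$ is the intersection of the half-planes $sx+(1-s)z\ge e(s,u)$.
It is therefore convex, and letting $s\to0$ and $s\to1$ shows that it is bounded
below. The set $\{U=u\}$ is the curve
\[
s\longmapsto\bigl(e+(1-s)e_s,\ e-se_s\bigr),
\]
so $U$ is onto. This curve has nonzero velocity $e_{ss}\,(1-s,-s)$, whose direction
turns at a nonzero rate. So its curvature does not vanish. Together with convexity,
this gives the condition on the Hessian. The displayed point costs $e(s,u)$ and
satisfies the first-order condition at prices $(s,1-s)$, so it is the demand.
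\end{proof}

Suppose that consumer $i$ has such a function $e_i$, and define $\delta_i$ by
$\delta_i(s,e_i(s,u))=\partial_se_i(s,u)$. Write the endowments as $(\alpha_i,z_i)$,
and put
\[
s=\frac p{1+p},\qquad v_i=s\alpha_i+(1-s)z_i\quad(i\le n),\qquad v_M=-\sum_{i\le n}v_i.
\]
When $r=0$, aggregate demand has value zero, so it vanishes exactly when its two
components are equal. The equilibrium equation is therefore
\begin{equation}\label{eq:clearing}
\sum_{i=1}^M\delta_i(s,v_i)=0.
\end{equation}

\begin{lemma}\label{lem:goods}
Let $E_2$ be the equilibrium manifold of admissible utilities $U_1,\dots,U_M$ on
$\R^2$, with $r=0$. For $x\in\R^q$ and $z\in\R$ put
\[
u_i(x,z)=U_i(\Gamma(x),z),\qquad
\Gamma(x)=-\sqrt q\,\log\Bigl(\frac1q\sum_{a=1}^q\exp(-x_a)\Bigr).
\]
Then the $u_i$ are admissible. Their equilibrium manifold $E(0)$ is isometric to
$E_2\times\R^{(q-1)n}$, and $|p|$ equals the price coordinate of $E_2$.
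\end{lemma}

\begin{proof}
Let $\iota=\one/\sqrt q$. The function $\Gamma$ is concave with positive partial
derivatives, and the kernel of its Hessian is $\R\iota$. Also $\Gamma(0)=0$ and
$\Gamma(x+t\iota)=\Gamma(x)+t$. For $(\dot x,\dot z)\in\Ker Du_i$, the Hessian of
$u_i$ is the sum of two nonpositive terms: the Hessian of $U_i$ on
$(D\Gamma\,\dot x,\dot z)$, and a positive multiple of $D^2\Gamma(\dot x,\dot x)$.
They vanish together only if $(\dot x,\dot z)=0$. A lower bound on $\Gamma(x)$ bounds
each $x_a$ below. The remaining requirements for admissibility are immediate.

The first-order conditions give $x_a-x_b=\log(p_b/p_a)$ for every consumer. Summing
over consumers shows that every equilibrium price has the form $p=t\iota$. At such a
price, each consumer buys a bundle with $x\in\R\iota$ and solves the two-commodity
problem at price $t$. Thus $(t\iota,(\alpha_i,z_i)_i)$ is an equilibrium if and only
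if $(t,(\iota\cdot\alpha_i,z_i)_i)\in E_2$. The components of the $\alpha_i$ in
$\iota^\perp$ are free.
\end{proof}

The choice $r=0$ is only a convenience. If we replace each $u_i$ by
$u_i(\,\cdot-a\one)$ and take $r=Ma\one$, the manifold is translated in the endowment
variables. For large $a$, any given economy is carried to one in which all $M$
consumers have strictly positive endowments. We call such an economy \emph{positive}.

\begin{theorem}\label{thm:sharp}
For all $L,M\ge2$ there are admissible utilities and resources $r$ such that some
positive economy has a continuum of equilibrium prices, and
\[
\cC_m\ge-\frac1{(1+|p|^2)^2}\quad\text{on }E(r)\qquad\text{for all }1\le m\le d-1.
\]
\end{theorem}

\begin{proof}
Choose a bounded smooth function $g$ on $(0,1)$ such that $g''<0$, $g'$ is onto $\R$,
and $g(s)=(1+s)^{1/M}$ on $[1/3,2/3]$. For instance, extend the second derivative to
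a negative function equal to $-1/(s(1-s))$ near the endpoints, and integrate twice.
Apply Lemma~\ref{lem:expenditure} to
\[
e_1=(1+s)u+g(s),\qquad e_i=u+g(s)\quad(i\ge2).
\]
Then $\delta_1=g'+(v-g)/(1+s)$, and $\delta_i=g'$ for $i\ge2$. Equation
\eqref{eq:clearing} becomes
\[
v_1=g(s)-M(1+s)g'(s).
\]
The right-hand side vanishes on $[1/3,2/3]$. So the economy $\omega=0$ has a
continuum of equilibrium prices.

The equilibrium equation has the form $z_1=w(p)-p\alpha_1$ for a smooth function $w$.
This graph over the $(p,\alpha_1)$ half-plane has Gaussian curvature
\[
K_0=-\frac1{\bigl(1+p^2+(w'(p)-\alpha_1)^2\bigr)^2}\ge-\frac1{(1+p^2)^2}.
\]
After applying Lemma~\ref{lem:goods}, the equilibrium manifold is the product of this
surface and $\R^{d-2}$. In any orthonormal basis, the numbers $K(X_i,X_j)$, $i<j$,
are therefore nonpositive with sum $K_0$. Hence $\cC_m\ge K_0$. A translation makes
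the economy positive.
\end{proof}

\section{Positive curvature and multiplicity}\label{sec:positive}

The range $m_*<m\le d-1$ is nonempty exactly when $M\ge4$. To treat it, we construct
preferences for which the incomes supporting a given price form a small ellipsoid.
This produces $n-1$ principal curvatures of one sign, which dominate the single one
that may have the opposite sign. The next lemma converts this into a bound on
$\cC_m$. We write $\sigma_2$ for the second elementary symmetric function of a list
of numbers, or of the eigenvalues of a symmetric form.

\begin{lemma}\label{lem:eigen}
Let $2\le k\le d-1$, and let $h$ be a symmetric form on $\R^d$ whose eigenvalues
$\kappa_1\ge\dots\ge\kappa_d$ satisfy
\[
\kappa_k\ge\tfrac12,\qquad\kappa_{d-1}\ge0,\qquad\kappa_d\ge-\tfrac1{4d}.
\]
Then $\sigma_2(h)-\sigma_2(h|_W)\ge\frac18$ for every subspace $W$ with $\dim W<k$.
\end{lemma}

\begin{proof}
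The form $h|_W$ has at most one negative eigenvalue, and replacing it by zero does
not decrease $\sigma_2$. The $i$-th largest eigenvalue of $h|_W$ is at most
$\kappa_i$. Hence $\sigma_2(h|_W)\le\sigma_2(\kappa_1,\dots,\kappa_{k-1})$. On the
other hand,
\[
\sigma_2(h)=\sigma_2(\kappa_1,\dots,\kappa_{d-1})+\kappa_d\sum_{i<d}\kappa_i
\ge\sigma_2(\kappa_1,\dots,\kappa_{k-1})+\kappa_1\kappa_k-\frac{\kappa_1}4.
\]
The difference is at least $\kappa_1/4\ge1/8$.
\end{proof}

\begin{theorem}\label{thm:positive}
Let $L\ge2$ and $M\ge4$. There are an admissible utility, common to all consumers,
resources $r$ and a constant $c>0$ such that some positive economy has a continuum of
equilibrium prices, and
\[
\cC_m\ge\frac c{1+|\omega|^2}\quad\text{on }E(r)\qquad\text{for all }m_*<m\le d-1.
\]
\end{theorem}

\begin{proof}
We begin with $L=2$ and $r=0$. Steps 1--3 require only $M\ge3$. The letter $C$
denotes constants that do not depend on the point or on the parameters $\varepsilon$
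and $\lambda$ below.

\medskip\noindent\emph{Step 1: the preferences.}
Let $\mu(s)=1-\log(1-s)$. The function $s^2(2-s)/(M\mu(s))$ has positive derivative
for small $s>0$. Fix a nondegenerate compact interval $I\subset(0,1)$ on which this
holds. Choose a smooth $\theta:(0,1)\to\R$ with $\theta'>0$ such that
\[
\theta(s)=\frac{s^2(2-s)}{M\mu(s)}\ \text{ on }I,\qquad
\theta(s)=\log\frac s{1-s}\ \text{ near }0\text{ and }1.
\]
Then $\theta$ is integrable, $|\theta|\le C\theta'$, and $T=M\sup(\theta/\mu)$ is
positive and finite. Let $\phi:\R\to\R$ be smooth, even and convex, with bounded
derivative, and such that $\phi(t)=t^2$ whenever $t^2\le T$. For $\varepsilon>0$ define
\[
\delta(s,v)=-\theta(s)+(2-s)\mu(s)\,\phi\Bigl(\frac{\varepsilon v}{\mu(s)}\Bigr).
\]
We have $\mu'>0$, $\phi\ge0$ and $\phi(t)-t\phi'(t)\le0$. It follows that
\[
\delta_s\le-(\theta'+\mu\phi),\qquad|\delta|\le C(\theta'+\mu\phi),\qquad
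|\delta_v|\le C\varepsilon.
\]
Fix $\varepsilon$ so small that $\delta_s+\delta\delta_v<0$ and $|\delta_v|\le1$
everywhere.

Let $e(s,u)$ solve $e_s=\delta(s,e)$ with $e(1/2,u)=u$. Since
$|\delta(s,v)+\theta(s)|\le|v|$ and $\theta$ is integrable, Gronwall's inequality
shows that $e(\cdot,u)$ is defined and bounded on $(0,1)$. Hence $e_s=-\theta+O(1)$
maps $(0,1)$ onto $\R$. Moreover,
\[
e_{ss}=\delta_s+\delta\delta_v<0,\qquad
e_u=\exp\Bigl(\int_{1/2}^s\delta_v\Bigr)\ge\exp(-1/2).
\]
Thus Lemma~\ref{lem:expenditure} applies to $\varepsilon\lambda e$ for each
$\lambda\in(0,1]$. We give every consumer the resulting utility, so that
$\delta_i(s,v)=\varepsilon\lambda\,\delta(s,v/(\varepsilon\lambda))$.

\medskip\noindent\emph{Step 2: the equilibrium manifold.}
Equation \eqref{eq:clearing} reads
\[
\sum_{i=1}^M\phi\Bigl(\frac{v_i}{\lambda\mu}\Bigr)=\frac{M\theta}{(2-s)\mu}.
\]
The right-hand side is at most $T$. The nonnegative functions $\phi(t)$ and $t^2$
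agree wherever either is at most $T$. So replacing $\phi(t)$ by $t^2$ does not change
the set of solutions. Put $v=s\alpha+(1-s)z\in\R^n$ and
\[
Q(v)=|v|^2+(\one\cdot v)^2,\qquad G(s)=\frac{M\theta(s)\mu(s)}{2-s}.
\]
Then $E_2$ is the zero set of
\[
F(p,\alpha,z)=\tfrac12Q(v)-\tfrac12\lambda^2G(s).
\]
Since $G(s)=s^2$ on $I$, an economy with $z=0$ and $Q(\alpha)=\lambda^2$ has an
equilibrium at every $s\in I$.

Let $s_0$ be the zero of $\theta$. Then $G'(s_0)>0$, and $s\ge s_0$ on $E_2$. By the
explicit form of $G$ near $1$, the functions
\begin{equation}\label{eq:bounded}
(1-s)\sqrt G,\qquad(1-s)^2G',\qquad(1-s)^4G''
\end{equation}
are bounded on $[s_0,1)$. Put
\[
y=\tfrac12\nabla Q(v),\qquad\beta=y\cdot(\alpha-z)-\tfrac12\lambda^2G'(s).
\]
The eigenvalues of $Q$ are $1$ and $M$, so $|y|^2\le MQ(v)$. On $E_2$ this gives
\begin{equation}\label{eq:y}
(1-s)|y|\le C\lambda.
\end{equation}
Since $ds/dp=(1-s)^2$,
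\[
\nabla F=\bigl((1-s)^2\beta,\ sy,\ (1-s)y\bigr).
\]
If $y=0$ at a point of $E_2$, then $s=s_0$ and $\beta\ne0$. Using \eqref{eq:bounded},
\eqref{eq:y} and $|y|\le M|v|\le M|\omega|$, we conclude that
\begin{equation}\label{eq:grad}
0<|\nabla F|\le C(1+|\omega|)\qquad\text{on }E_2.
\end{equation}

\medskip\noindent\emph{Step 3: the principal curvatures.}
Let $h$ be the restriction of $D^2F$ to a tangent space of $E_2$. Up to sign, the
scalar second fundamental form is $h/|\nabla F|$. Let $X=(\xi,a,b)$ be a tangent
vector, and let dots denote derivatives along the straight line with velocity $X$. Then
\[
\dot s=(1-s)^2\xi,\qquad\ddot s=-2(1-s)\xi\dot s,
\]
\[
\dot v=\dot s(\alpha-z)+sa+(1-s)b,\qquad\ddot v=\ddot s(\alpha-z)+2\dot s(a-b).
\]
Consequently
\[
h(X,X)=Q(\dot v)+\beta\ddot s+2\dot s\,y\cdot(a-b)-\tfrac12\lambda^2G''\dot s^2.
\]
Tangency means that $\beta\dot s=-y\cdot(sa+(1-s)b)$. This eliminates the unbounded
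quantity $\beta$, and we obtain
\begin{equation}\label{eq:h}
h(X,X)=Q(\dot v)+2(1-s)\,\xi\,y\cdot a-\tfrac12\lambda^2(1-s)^4G''\xi^2.
\end{equation}
Three properties follow.
\begin{enumerate}[label=(\roman*)]
\item By \eqref{eq:bounded} and \eqref{eq:y}, $h(X,X)\ge-C\lambda|X|^2$.
\item On the subspace $\xi=0$, which has codimension at most one, $h\ge0$.
\item The vectors $X=(0,s\tau,(1-s)\tau)$ with $\tau\perp y$ form a tangent subspace
of dimension at least $n-1$. On it,
$h(X,X)\ge|\dot v|^2=(s^2+(1-s)^2)|X|^2\ge\frac12|X|^2$.
\end{enumerate}
Now pass to $L$ commodities by Lemma~\ref{lem:goods}. The equilibrium manifold is
isometric to the hypersurface $E_2\times\R^{(q-1)n}\subset\R^{d+1}$. The form $h$ is
extended by zero, and (i)--(iii) remain true. Fix $\lambda$ so small that
$C\lambda\le1/(4d)$ in (i). At every point, the eigenvalues of $h$ then satisfy
\begin{equation}\label{eq:eigen}
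\kappa_{n-1}\ge\tfrac12,\qquad\kappa_{d-1}\ge0,\qquad\kappa_d\ge-\tfrac1{4d}.
\end{equation}

\medskip\noindent\emph{Step 4: conclusion.}
Let $V$ be a tangent $m$-plane with $m>m_*$. Then $\dim V^\perp=d-m\le n-2$. Since
$M\ge4$, Lemma~\ref{lem:eigen} applies with $k=n-1$. By the Gauss equation and
\eqref{eq:grad},
\[
\cC_m(V)=\frac{\sigma_2(h)-\sigma_2(h|_{V^\perp})}{|\nabla F|^2}
\ge\frac1{8|\nabla F|^2}\ge\frac c{1+|\omega|^2}.
\]
A translation makes the economy of Step 2 positive. It keeps the consumers identical
and changes only the constant $c$.
\end{proof}

\begin{corollary}\label{cor:scalar}
Let $L\ge2$. If $M\le3$, then every economy has a unique equilibrium price if and only
if $\Scal>-2(1+|p|^2)^{-2}$ on $E(r)$. If $M\ge4$, then $E(r)$ can have positive scalar
curvature everywhere while some positive economy has a continuum of equilibrium prices.
\end{corollary}

\begin{proof}
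We have $\Scal=2\,\cC_{d-1}$ and $d-1=m_*+M-3$. Apply Corollary~\ref{cor:equiv} and
Theorem~\ref{thm:positive}.
\end{proof}

The order of decay in Theorem~\ref{thm:positive} cannot be improved. This is an
instance of a known obstruction to positive scalar curvature
\cite{GromovLawson1983,Llarull1998,Gromov2018}. We use the following version, due to
Zhang \cite[Theorems 2.1 and 2.2]{Zhang2020}. Let $N$ be a complete noncompact spin
$d$-manifold. Let $f:N\to S^d$ be a smooth $1$-Lipschitz map to the unit sphere, of
nonzero degree and constant outside a compact set. If $\Scal>d(d-1)$ on the support of
$df$, then $\inf_N\Scal<0$.

\begin{proposition}\label{prop:decay}
There is a constant $C_d$, depending only on $d$, with the following property. If
$\cC_m\ge0$ on an equilibrium manifold $E(r)$ of dimension $d$, then over each closed
ball of radius $R$ in the space of economies there is a tangent $m$-plane $V$ with
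$\cC_m(V)\le C_d/R^2$.
\end{proposition}

\begin{proof}
The average of $\cC_m$ over the coordinate $m$-planes of an orthonormal basis is
$a\Scal$, for a constant $a\in(0,1/2]$. So $\Scal\ge0$, and it suffices to bound
$\Scal$ at one point over the ball.

Fix a smooth map $f_0:\R^d\to S^d$ of degree one that is constant outside the unit
ball, and let $\Lambda$ be its Lipschitz constant. If $\omega_0$ is the centre of the
given ball, put $f=f_0((\pi-\omega_0)/R)$. By (B2), $f$ has degree $\pm1$ and is
constant outside a compact set. It becomes $1$-Lipschitz when the metric of $E(r)$ is
multiplied by $\Lambda^2/R^2$. The manifold $E(r)\cong\R^d$ is complete and spin.
Zhang's theorem therefore gives a point over the ball at which
$\Scal\le d(d-1)\Lambda^2/R^2$.
\end{proof}

\begin{remark}
For $m=m_*$ and $M\ge3$, the estimate of Theorem~\ref{thm:gap} need not hold at every
critical equilibrium. In the example of Steps 1--3, take $s>s_0$ and choose $\alpha-z$
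parallel to $y$ so that $\beta=0$. Then $(1,0,0)$ is tangent, so the equilibrium is
critical. As $s\to s_0$, we have $|\alpha-z|=\lambda^2G'/(2|y|)\to\infty$. For $s$ close
to $s_0$, equation \eqref{eq:h} thus gives $h(X,X)\ge\frac12|X|^2$ on the span of
$(1,0,0)$ and the subspace in (iii). Lemma~\ref{lem:eigen} with $k=n$ shows that
$\cC_{m_*}>0$ at this point.
\end{remark}

\begin{remark}
The example also limits the minimality theorem of \cite{LoiMatta2026}. For $L=2$, the
hypothesis that the mean curvature vanishes can be weakened to the hypothesis that it
does not change sign if and only if $M=2$. For $M\ge3$, the trace of $h$ in Steps 1--3
is positive by \eqref{eq:eigen}, although there is a continuum of equilibria. For $M=2$
and nonconstant prices, $E(r)$ contains a graph $z=w(p)-p\alpha$, with $p$ in an open
interval and $\alpha\in\R$. Its mean curvature is a positive multiple of
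$(1+p^2)w''-2p(w'-\alpha)$, which takes both signs.
\end{remark}

\end{document}
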